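\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remarks}{Remarks}[section]

\title{Worst-case depth and breakdown point of the regression median\\
for all sample sizes, up to an additive logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $n$ observations in general position and $p$ coefficients, the regression
depth median of Rousseeuw and Hubert (1999) is known to withstand about
$n/(p+1)-p$ replaced observations. This guarantee is empty until $n$ is about
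$p^2$. We show that the loss of $p$ can be reduced to
$\ell=\lceil\log_2(p+1)\rceil$.

Every data set whose design has rank $p$ is shown to admit a fit of regression
depth at least $p+\lceil n/(p+1)\rceil-\ell$. For every $n\ge p$ this is within
$\ell-1$ of the best possible bound. Consequently, at every sample in general
position, the median withstands $\lfloor n/p\rfloor-\ell$ added or
$\lfloor n/(p+1)\rfloor-\ell$ replaced observations, whereas
$\lfloor n/p\rfloor+1$ added or $\lfloor n/(p+1)\rfloor+1$ replaced observations
break it down at some such sample. The proof rests on a topological selection
lemma for the vertices of a hyperplane arrangement.

We also show that, for samples in general position with
$p\le c(\varepsilon)\,n\log\log n/\log n$, a fit of depth at least
$p+(1-\varepsilon)n/(2p)$ can be found in randomized polynomial time.

\medskip
\noindent\textbf{Key words and phrases:} finite-sample breakdown point,
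regression depth, regression median, high dimension, hyperplane arrangement,
center theorem.

\medskip
\noindent\textbf{Running title:} Worst-case robustness of the regression median.
\end{abstract}

\section{Introduction}

Regression depth was introduced by Rousseeuw and Hubert (1999) (RH99). Its
maximizer $T^*_{RD}$ plays the role of a median for the linear model
\[
y=(1,x^\top)\beta+e,\qquad x\in\R^{p-1},\quad \beta\in\R^p,\quad p\ge2 .
\]
When $p$ is fixed and the data come from a regression-symmetric population with
a positive density, the addition breakdown point of $T^*_{RD}$ tends to $1/3$
(Van Aelst et al.\ (2002)). Zuo (2020) (Z20) argued that this limit says little
about a given finite sample, particularly when $n/p$ is moderate, and studied
the finite-sample breakdown point (FSBP) through the maximum depth $k^*$,
counted as a number of observations.

The relevant quantity is the excess $k^*-p$. Any fit through $p$ observations
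has depth at least $p$, however bad these observations are. It is the excess
that protects the estimator: at a sample in general position, $T^*_{RD}$
withstands $k^*-p$ added points (Van Aelst et al.\ (2002), Z20).

RH99 conjectured that $k^*\ge\lceil n/(p+1)\rceil$ for all data. This center
theorem was proved by Amenta, Bern, Eppstein and Teng (2000) (ABET00) and by
Mizera (2002) (M02); see also Karasev (2008). Schnider and Sober\'on (2023)
(SS23, Lemma 18) raised the bound to $\lfloor n/(p+1)\rfloor+1$. The center
theorem yields the bound
\begin{equation}\label{old}
\mathrm{RBP}(T^*_{RD},Z^n)\ \ge\ \frac1n\Big(\Big\lceil\frac n{p+1}\Big\rceil-p+1\Big)
\end{equation}
of RH99 for the replacement breakdown point. As Z20 points out, its right-hand
side can be negative. Indeed, none of these results shows that $k^*>p$ when
$n\le p^2$. With $100$ coefficients and $10{,}000$ observations, they do not
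rule out that one outlier destroys the estimator.

This article closes that gap up to an additive logarithm. Write
$\ell=\lceil\log_2(p+1)\rceil$. The main result (Theorem \ref{main}) is that
\begin{equation}\label{new}
k^*\ \ge\ p+\Big\lceil\frac n{p+1}\Big\rceil-\ell
\end{equation}
for every data set whose design has rank $p$. So the two known lower bounds, $p$
and $n/(p+1)$, can almost be added. No relation between $n$ and $p$ is needed,
and points on the moment curve show that \eqref{new} can never be improved by
more than $\ell-1$. As a consequence, the number of outliers that $T^*_{RD}$ is
guaranteed to withstand at samples in general position is determined to within
$\ell$, for both addition and replacement. In the example above, it is between
$93$ and $99$ replaced observations.

A fixed point argument produces a deep cell of the dual hyperplane arrangement,
whereas \eqref{new} calls for a deep vertex. Running the argument on vertices
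involves $p+1$ of them at once, and together they may interpolate of the order
of $p^2$ observations, all of which are lost from the count. The new ingredient
(Lemma \ref{select}) selects the vertices continuously in such a way that they
interpolate at most $(p+1)\ell$ observations in total.

That proof is not constructive. A second, independent argument
(Theorem \ref{lp}) shows that, for samples in general position with $p$ at most
a small multiple of $n\log\log n/\log n$, one randomized linear program attains
nearly half of the excess $n/p$.

Section 2 fixes the definitions. Section 3 proves the lower bounds for the depth
and the FSBP, and Section 4 examines their sharpness. Section 5 presents the
linear program, whose analysis is given in the Appendix. Section 6 contains
concluding remarks.

\section{Breakdown point and regression depth}

\subsection{Finite-sample breakdown point}

Let $Z^n=\{(x_i,y_i):1\le i\le n\}$ be a sample, with repetitions allowed. Put
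$w_i=(1,x_i^\top)^\top\in\R^p$ and $r_i(\beta)=y_i-\ip{w_i}{\beta}$. The
\emph{design} is the $n\times p$ matrix $W$ with rows $w_i^\top$. The sample is
\emph{in general position} (IGP) if $n\ge p$, any $p$ of the $w_i$ are linearly
independent, and no fit has more than $p$ zero residuals.

\begin{definition}[Donoho and Huber (1983)]
For an estimator $T$, let $m_A$ be the least $m$ such that $T$ is unbounded over
the samples obtained by adding $m$ arbitrary points to $Z^n$. Let $m_R$ be
defined in the same way with $m$ points of $Z^n$ replaced. The addition and
replacement breakdown points are
\[
\mathrm{ABP}(T,Z^n)=\frac{m_A}{n+m_A},\qquad \mathrm{RBP}(T,Z^n)=\frac{m_R}{n}.
\]
\end{definition}

We say that $T$ \emph{withstands} $m$ added points if $m<m_A$, and likewise for
replacement. Contaminated samples are not required to be IGP.

\subsection{Regression depth}

Call $v\in\R^p$ \emph{generic} if $\ip{w_i}{v}\ne0$ for all $i$.

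\begin{definition}[RH99]
The regression depth of $\beta$ and the maximum depth are
\begin{equation}\label{depth}
D(\beta,Z^n)=\min_{v\ \mathrm{generic}}\#\{i: r_i(\beta)\ip{w_i}{v}\ge0\},
\qquad k^*(Z^n)=\max_{\beta\in\R^p}D(\beta,Z^n).
\end{equation}
\end{definition}

In the notation of Z20, $D=n\,\mathrm{RD}$. The maximizer need not be unique,
and it is customary to average. We let $T^*_{RD}$ be any rule that returns a
point of the convex hull of the maximizers. From now on $m_A$ and $m_R$ refer to
such a rule.

We work in the parameter space, where observation $i$ is the hyperplane
$H_i=\{\beta:r_i(\beta)=0\}$. A \emph{face} of this arrangement is the closure of
a nonempty set obtained by prescribing the sign ($+$, $-$ or $0$) of every
residual. The faces form a polyhedral complex. The arrangement is \emph{simple}
if $W$ has rank $p$ and any hyperplanes with a common point have linearly
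independent normals $w_i$. In that case a face of dimension $f$ is contained in
exactly $p-f$ of the hyperplanes. Moreover no face contains a line, so every
face has a vertex.

Let $V$ be the set of vertices. For $S\subseteq V$, let
\[
I(S)=\{i: r_i(b)=0\text{ for some }b\in S\}
\]
be the set of observations interpolated by at least one fit in $S$.

\section{Depth and breakdown point of the regression median}

Define $\tau(1)=0$ and
\begin{equation}\label{rec}
\tau(N)=N+\tau(\lfloor N/2\rfloor)+\tau(\lceil N/2\rceil),\qquad N\ge2 .
\end{equation}
Induction gives $\tau(N)=Nj+N-2^j$ with $j=\lceil\log_2N\rceil$. We abbreviate
\begin{equation}\label{tau}
\tau_p=\tau(p+1),\qquad\text{so that}\qquad 2p\le\tau_p\le(p+1)\ell .
\end{equation}
For $p=2,3,4,5$ the values of $\tau_p$ are $5,8,12,16$.

\subsection{Two preliminary lemmas}

The first lemma is the heart of the article.

\begin{lemma}\label{select}
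Let the arrangement be simple and let $0\le k\le p$. Let $X$ be a finite
simplicial complex of dimension at most $k$. Suppose that a face $F(\sigma)$ is
assigned to each simplex $\sigma$ of $X$, with $F(\sigma)\subseteq F(\sigma')$
whenever $\sigma\subseteq\sigma'$. Then there is a continuous map $\mu$ from $X$
to the probability vectors on $V$ such that, for every simplex $\sigma$ and every
$z\in\sigma$, the support $S$ of $\mu(z)$ satisfies
\[
\mathrm{(a)}\ \ S\subseteq F(\sigma),\qquad
\mathrm{(b)}\ \ |S|\le k+1,\qquad
\mathrm{(c)}\ \ |I(S)|\le p-k+\tau(k+1).
\]
\end{lemma}

\begin{proof}
We use induction on $k$. For $k=0$, send each point $z$ of $X$ to the unit mass
at a vertex of $F(z)$. Now let $k\ge1$, and let $Y$ be the polytopal complex of
all bounded faces of dimension at most $k$.

\smallskip
\emph{Step 1: mapping $X$ into $Y$.} An unbounded polyhedron that contains no
line is homeomorphic to a closed halfspace of the same dimension, so it
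deformation retracts onto its relative boundary. Apply this to the unbounded
faces of a face $F$, in order of decreasing dimension. It shows that $F$
deformation retracts onto the complex of its bounded faces, which is therefore
contractible. The set $F\cap Y$ is the $k$-skeleton of that complex, and hence is
$(k-1)$-connected.

We can thus build a continuous map $\varphi:X\to Y$ with
$\varphi(\sigma)\subseteq F(\sigma)$ for all $\sigma$, one skeleton at a time.
Indeed, once the boundary of a $j$-simplex $\sigma$ has been mapped, its image
lies in $F(\sigma)\cap Y$, and the map extends over $\sigma$ within this set
because $j\le k$.

\smallskip
\emph{Step 2: splitting $Y$ in two.} The simplices of the barycentric
subdivision of $Y$ are the chains of faces of $Y$. Assign to each chain its
largest face. This assignment preserves inclusions. Put
\[
k_1=\Big\lfloor\frac{k+1}2\Big\rfloor-1,\qquad
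k_2=\Big\lceil\frac{k+1}2\Big\rceil-1,\qquad\text{so that}\quad k_1+k_2=k-1 .
\]
Let $X_1$ consist of the chains of faces with dimensions in $\{0,\dots,k_1\}$,
and $X_2$ of the chains of faces with dimensions in $\{k_1+1,\dots,k\}$. Then
$\dim X_1\le k_1$ and $\dim X_2\le k_2$. The induction hypothesis provides maps
$\mu_1$ on $X_1$ and $\mu_2$ on $X_2$.

By grouping barycentric coordinates, write each $z\in Y$ as $z=(1-s)z_1+sz_2$
with $s\in[0,1]$, $z_1\in X_1$ and $z_2\in X_2$. Here $s$ is continuous in $z$,
the point $z_1$ is defined and continuous where $s<1$, and $z_2$ is defined and
continuous where $s>0$. Hence
\[
\nu(z)=(1-s)\,\mu_1(z_1)+s\,\mu_2(z_2)
\]
is continuous on $Y$, a term with coefficient zero being omitted.

\smallskip
\emph{Step 3: counting.} Let $F$ be the smallest face containing $z$. It is the
largest member of the chain whose simplex contains $z$ in its relative interior.
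Suppose that $0<s<1$, and let $S_1$ and $S_2$ be the supports of $\mu_1(z_1)$ and
$\mu_2(z_2)$. Both lie in $F$, and $|S_1|+|S_2|\le k_1+k_2+2=k+1$. At least $p-k$
hyperplanes contain $F$, and their indices belong to both $I(S_1)$ and $I(S_2)$.
Therefore
\begin{align*}
|I(S_1\cup S_2)|
&\le\{p-k_1+\tau(k_1+1)\}+\{p-k_2+\tau(k_2+1)\}-(p-k)\\
&=p+1+\tau(k_1+1)+\tau(k_2+1)\\
&=p-k+\tau(k+1),
\end{align*}
by \eqref{rec}. If $s\in\{0,1\}$, only one of the two supports occurs and the
same conclusions hold.

Finally, put $\mu=\nu\circ\varphi$. Properties (b) and (c) have just been proved.
For $z\in\sigma$, the smallest face containing $\varphi(z)$ lies in $F(\sigma)$,
which gives (a).
\end{proof}

The second lemma is the usual link between depth and breakdown (RH99, M02, Z20).
We include the short proof.

\begin{lemma}\label{far}
Let $Z^n$ be IGP. There is a finite $R$, depending only on $Z^n$, with the
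following property. If $Z'$ consists of a subset of $Z^n$ and $m$ arbitrary
points, and $k^*(Z')\ge p+m$, then $\|T^*_{RD}(Z')\|\le R$.
\end{lemma}

\begin{proof}
Any $p$ rows of $W$ form an invertible matrix. So there is an $R$ such that, when
$\|\beta\|>R$, at most $p-1$ points of $Z^n$ satisfy
$|\ip{w_i}{\beta}|\le\max_j|y_j|$. All other points of $Z^n$ have
$r_i(\beta)\ip{w_i}{\beta}<0$. Choosing in \eqref{depth} a vector $v$ that is
generic for $Z'$ and close to $\beta$, we obtain $D(\beta,Z')\le m+p-1$. Hence all
maximizers lie in the ball of radius $R$, and so does their convex hull.
\end{proof}

\subsection{A lower bound for the maximum depth}

\begin{theorem}\label{main}
For every data set $Z^n$ whose design has rank $p$,
\[
k^*(Z^n)\ \ge\ p+\Big\lceil\frac{n-\tau_p}{p+1}\Big\rceil
\ \ge\ p+\Big\lceil\frac n{p+1}\Big\rceil-\ell .
\]
\end{theorem}

\begin{proof}
The second inequality follows from \eqref{tau}. For the first, we begin with a
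simple arrangement. Let $p+\kappa$ be the largest depth of a vertex, and suppose
for a contradiction that
\begin{equation}\label{contra}
n>\tau_p+(p+1)\kappa .
\end{equation}
A vertex $b$ has exactly $p$ zero residuals. So there is a generic vector $v_b$
for which the set
\[
J(b)=\{i:r_i(b)\ip{w_i}{v_b}>0\}
\]
has at most $\kappa$ elements.

\smallskip
\emph{(i) A vector field.} Let $K$ be the convex hull of $V$. Triangulate $K$ so
that each simplex $\sigma$ lies in a face, and let $F(\sigma)$ be the smallest
such face. Apply Lemma \ref{select} with $k=p$, and define the continuous
functions
\[
v(\beta)=\sum_{b\in V}\mu_b(\beta)\,v_b,\qquad
a_i(\beta)=r_i(\beta)\ip{w_i}{v(\beta)},\qquad\beta\in K,
\]
where $\mu_b(\beta)$ is the mass of $\mu(\beta)$ at $b$. We claim that
\begin{equation}\label{neg}
\min_i a_i(\beta)<0\quad\text{for every }\beta\in K .
\end{equation}
Let $\beta$ lie in the relative interior of $\sigma$, and let $S$ be the support
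of $\mu(\beta)$. By (b), (c) and \eqref{contra}, some index $i$ lies outside
$I(S)\cup\bigcup_{b\in S}J(b)$. For this index, $r_i(b)\ip{w_i}{v_b}<0$ for all
$b\in S$.

The residual $r_i$ is either nonnegative or nonpositive throughout $F(\sigma)$.
If it vanished at $\beta$, it would vanish on $\sigma$, hence on $F(\sigma)$, and
hence on $S$ by (a). This is impossible since $i\notin I(S)$. Thus $r_i(\beta)$ is
nonzero and has the sign of $r_i(b)$ for every $b\in S$. It follows that
$a_i(\beta)<0$, which proves \eqref{neg}.

\smallskip
\emph{(ii) A fixed point of reweighted least squares.} Write
$a_i^-=\max(-a_i,0)$ and put $d_i(\beta)=\delta+a_i^-(\beta)$. By \eqref{neg} and
compactness, we can fix $\delta>0$ so small that
\begin{equation}\label{strict}
\sum_i d_i(\beta)a_i(\beta)=\delta\sum_i a_i(\beta)-\sum_i a_i^-(\beta)^2<0
\quad\text{for every }\beta\in K .
\end{equation}
Let $G(\beta)$ be the least squares fit with the positive weights $d_i(\beta)$.
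It depends continuously on $\beta$. By Cramer's rule and the Cauchy--Binet
formula (Jacobi (1841)), it is a weighted mean of the vertices $W_A^{-1}y_A$.
Here $A$ runs over the sets of $p$ linearly independent rows, and the weights are
proportional to $(\det W_A)^2\prod_{i\in A}d_i(\beta)$. So $G$ maps $K$ into $K$,
and by Brouwer's theorem it has a fixed point $\beta$. The normal equations at
this point read
\[
\sum_i d_i(\beta)\,r_i(\beta)\,w_i=0 .
\]
Taking the inner product with $v(\beta)$ contradicts \eqref{strict}. Hence
\eqref{contra} is false, and some vertex has the asserted depth.

\smallskip
\emph{(iii) Arbitrary responses.} Keep $W$ fixed. The arrangement is simple for
all response vectors outside finitely many proper subspaces of $\R^n$. Take such
vectors $y^{(j)}\to y$ and, for each $j$, a vertex $b^{(j)}$ of the asserted
depth. Along a subsequence these vertices have the same vector of residual signs,
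and in particular the same set $A$ of zero residuals. Then
$b^{(j)}\to b=W_A^{-1}y_A$. In the limit each residual keeps its sign or becomes
zero, so no count in \eqref{depth} decreases. Thus $b$ has the asserted depth.
\end{proof}

\begin{remarks}\
\begin{itemize}
\item[(1)] Obtaining a deep fit from a topological argument and a count over
$p+1$ directions is the classical plan (ABET00, M02, SS23). Step 1 of
Lemma \ref{select} is the carrier lemma (see Bj\"orner (1995)), and Step 2 uses
the standard decomposition of a complex into a skeleton and its dual skeleton.
Dobbins (2015) represents points of a polytope by points of low-dimensional faces
in a related spirit. What is new is the recursive use of these steps to control
the number of incidences.
\item[(2)] The balanced split in Step 2 is essential to the estimate. Taking
$k_1=k-1$ and $k_2=0$ amounts to coning each face from one of its vertices, and
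it replaces $\tau_p$ by $p(p+3)/2$.
\item[(3)] In geometric terms, any $n>\tau_p$ hyperplanes in general position in
$\R^p$ have a vertex that lies on no unbounded cell.
\end{itemize}
\end{remarks}

\subsection{Lower bounds for the ABP and the RBP}

\begin{theorem}\label{bp}
For every IGP sample $Z^n$, the estimator $T^*_{RD}$ satisfies
\begin{align*}
\mathrm{(A)}\qquad m_A-1&\ \ge\ \Big\lceil\frac{n+1-\tau_p}{p}\Big\rceil
\ \ge\ \Big\lfloor\frac np\Big\rfloor-\ell,\\[1ex]
\mathrm{(B)}\qquad m_R-1&\ \ge\ \Big\lceil\frac{n-\tau_p}{p+1}\Big\rceil
\ \ge\ \Big\lfloor\frac n{p+1}\Big\rfloor-\ell .
\end{align*}
\end{theorem}

\begin{proof}
(A) Let $Z'$ be obtained by adding $m$ points, where
$1\le m\le\lceil(n+1-\tau_p)/p\rceil$. Then $p(m-1)<n+1-\tau_p$, that is,
$n+m-\tau_p>(p+1)(m-1)$. The design of $Z'$ has rank $p$, so Theorem \ref{main}
gives $k^*(Z')\ge p+m$. By Lemma \ref{far} there is no breakdown. The second
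inequality holds because $\tau_p-1\le(p+1)\ell-1<p(\ell+1)$, as $\ell\le p$.

(B) Let $Z'$ be obtained by replacing $m$ points, where
$1\le m\le\lceil(n-\tau_p)/(p+1)\rceil$. At least $\tau_p\ge p$ original points
remain, so the design of $Z'$ has rank $p$. Again $k^*(Z')\ge p+m$, and
Lemma \ref{far} applies. The second inequality follows from \eqref{tau}.
\end{proof}

\section{Sharpness of the lower bounds}

The moment curve, which RH99 used to bound the maximum depth from above, is
nearly extremal for all three quantities.

\begin{proposition}\label{sharp}
Let $n\ge p$ and $t_1<\dots<t_n$, and put $w_i=(1,t_i,\dots,t_i^{p-1})^\top$ and
$y_i=t_i^p$. This sample is IGP, and
\[
k^*\le p+\Big\lfloor\frac{n-p}{p+1}\Big\rfloor,\qquad
m_A-1\le\Big\lfloor\frac np\Big\rfloor,\qquad
m_R-1\le\Big\lfloor\frac n{p+1}\Big\rfloor .
\]
\end{proposition}

\begin{proof}
The residuals of any fit are the values of a monic polynomial of degree $p$, so
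the number $z$ of zero residuals is at most $p$. Together with the Vandermonde
determinant, this shows that the sample is IGP.

The nonzero residuals, in the order of the $t_i$, form at most $p+1$ runs of
constant sign. The numbers $\ip{w_i}{v}$ are the values of an arbitrary polynomial
of degree at most $p-1$, so a generic $v$ can produce any sign pattern with at
most $p$ runs. If the residuals have at most $p$ runs, the depth is therefore
$z$. If they have $p+1$ runs, reversing any one run leaves at most $p$, so the
depth is at most $z$ plus the length of that run. In both cases the depth is at
most $z+\lfloor(n-z)/(p+1)\rfloor$, which is nondecreasing in $z$. This proves the
first bound.

Now keep $n'\ge p-1$ of the points, and add $m$ copies of the point $(w_0,t_0^p)$
of the curve with parameter $t_0>t_n$. A fit through the new point and $p-1$ old
ones has depth at least $m+p-1$. For a fit that misses the new point, all $m$
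copies belong to the last run. If there are $p+1$ runs, we reverse the shortest of
the first $p$. So the depth of such a fit is at most
\[
z+\Big\lfloor\frac{n'-z}p\Big\rfloor\le p-1+\Big\lfloor\frac{n'}p\Big\rfloor .
\]
If $mp>n'$, every maximizer must therefore satisfy $\ip{w_0}{\beta}=t_0^p$, and
so must $T^*_{RD}$. Its norm is then at least $t_0^p/\|w_0\|$, which tends to
infinity with $t_0$. For addition take $n'=n$ and $m=\lfloor n/p\rfloor+1$. For
replacement take $m=\lfloor n/(p+1)\rfloor+1$ and $n'=n-m\ge p-1$.
\end{proof}

Since $\lfloor(n-p)/(p+1)\rfloor\le\lceil n/(p+1)\rceil-1$, Theorem \ref{main} is
within $\ell-1$ of the best possible bound. Both parts of Theorem \ref{bp} are
within $\ell$. In particular, the smallest ABP and the smallest RBP over IGP
samples are both
\[
\frac{1+o(1)}{p+1}\qquad\text{whenever}\qquad\frac n{p\log p}\to\infty ,
\]
whether or not $p$ is bounded. Table \ref{tab} compares the bounds at $n=p^2$.

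\begin{table}[ht]
\centering
\caption{Bounds on the number of replaced observations that $T^*_{RD}$ withstands
at every IGP sample of size $n=p^2$.}\label{tab}
\medskip
\begin{tabular}{lrrrrrr}
$p$ & 5 & 10 & 20 & 50 & 100 & 1000\\
\hline
Lower bound from RH99, M02, SS23 & 0 & 0 & 0 & 0 & 0 & 0\\
Lower bound, Theorem \ref{bp} & 2 & 6 & 15 & 44 & 93 & 990\\
Upper bound, Proposition \ref{sharp} & 4 & 9 & 19 & 49 & 99 & 999\\
\hline
\end{tabular}
\end{table}

\begin{remarks}\
\begin{itemize}
\item[(1)] The value $p+\lfloor(n-p)/(p+1)\rfloor$ is not a valid lower bound for
all $n$. Take $p=2$ and the five points $(1,1)$, $(2,-10)$, $(3,0)$, $(4,-10)$,
$(5,1)$. No line through two of them leaves three residuals of alternating signs,
so $k^*=2$. Thus $\tau_2=5$ cannot be lowered in Theorem \ref{main}.
\item[(2)] Proposition 3.2(A) of Z20 states that $m_A=k^*-p+1$. The inequality
$m_A\ge k^*-p+1$ is correct and follows from Lemma \ref{far}. Equality does not
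hold in general: on the moment curve with $p$ fixed and $n$ large, the right-hand
side is about $n/(p+1)$ while $m_A$ is about $n/p$. The classical center theorem
is already enough to see this. The equality is not used in this article.
\end{itemize}
\end{remarks}

\section{A deep fit from one linear program}

Given weights $\omega_1,\dots,\omega_n>0$, let $P$ be the hat matrix of the design
with rows $\omega_iw_i^\top$, and let $h=\max_iP_{ii}$ be the largest leverage.
Always $h\ge p/n$. Forster (2002) proved that, when any $p$ of the $w_i$ are
linearly independent, there is an invertible matrix $M$ with
\[
\sum_i\frac{(Mw_i)(Mw_i)^\top}{\|Mw_i\|^2}=\frac np\,I_p .
\]
So for an IGP sample the weights $\omega_i=1/\|Mw_i\|$ give $h=p/n$.

Let $\varepsilon\in(0,1)$, draw $\zeta\sim N(0,I_n)$, and consider the objective
\begin{equation}\label{obj}
\sum_{i=1}^n\omega_i\{|r_i(\beta)|-\xi_i\,r_i(\beta)\},\qquad
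\xi=\gamma P\zeta,\qquad\gamma=\frac{\varepsilon}{6\sqrt{h\log n}} .
\end{equation}
This is a weighted quantile regression in which each observation has its own
random level near $1/2$. Minimizing it is a linear program.

\begin{theorem}\label{lp}
For each $\varepsilon\in(0,1)$ there is $c(\varepsilon)>0$ with the following
property. Let $Z^n$ be IGP with $n\ge16$, and suppose that
$h\le c(\varepsilon)\log\log n/\log n$. Then, with probability at least $0.9$, the
objective \eqref{obj} has a unique minimizer $\hat\beta$ and
\[
D(\hat\beta,Z^n)\ \ge\ p+\frac{1-\varepsilon}{2h}.
\]
\end{theorem}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

For fixed $\varepsilon$ and rational IGP data, weights with
$h\le(1+\varepsilon)p/n$ can be computed in randomized polynomial time (Hardt and
Moitra (2013), Diakonikolas, Tzamos and Kane (2023)). It also suffices to know
$\gamma\zeta$ to polynomially many digits; see the end of the Appendix. After
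renaming $\varepsilon$, we obtain a randomized polynomial-time algorithm that
finds a fit of depth at least $p+(1-\varepsilon)n/(2p)$ whenever
$p\le c(\varepsilon)\,n\log\log n/\log n$. By Proposition \ref{sharp}, no method
can guarantee an excess larger than $n/(p+1)$.

Theorem \ref{lp} loses a factor of two, but for large $p$ it applies to somewhat
smaller samples than Theorem \ref{bp} does.

\begin{corollary}\label{cor}
There is an absolute constant $c>0$ such that, if $Z^n$ is IGP, $n\ge16$ and
$p\le c\,n\log\log n/\log n$, then $T^*_{RD}$ withstands $\lfloor n/(3p)\rfloor$
added or replaced points.
\end{corollary}

\begin{proof}
A sample $Z'$ with $m\le n/(3p)$ outliers contains an IGP subsample of size
$n'\ge5n/6$. If $c$ is small enough, Theorem \ref{lp} applies to this subsample
with $\varepsilon=0.1$ and $h=p/n'$. Adding points does not decrease depth, so
$k^*(Z')\ge p+0.45\,n'/p\ge p+m$. Now use Lemma \ref{far}.
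\end{proof}

\section{Concluding remarks}

\noindent(I) \textbf{What general position guarantees.}
The leading term $1/(p+1)$ in \eqref{old} is correct in the worst case, but the
subtracted term is almost entirely an artifact. Corollary \ref{cor} shows that
$T^*_{RD}$ begins to resist outliers at every IGP sample once $n$ exceeds a
constant multiple of $p\log p/\log\log p$, for large $p$. A breakdown point near
$1/3$ in high dimension requires assumptions on the data.

\medskip
\noindent(II) \textbf{What remains open.}
We have not determined the exact worst case inside the window of width $\ell$. We
also do not know whether $\ell$ can be replaced by an absolute constant. The
largest size of an IGP sample with $k^*=p$ is at least $2p$, by
Proposition \ref{sharp}, and is $O(p\log p/\log\log p)$, by Theorem \ref{lp}.
Whether it is linear in $p$ is the simplest unresolved case.

\medskip
\noindent(III) \textbf{Computation and the location counterpart.}
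The algorithms discussed in ABET00 are polynomial for fixed $p$, whereas that of
Section 5 is polynomial in both $n$ and $p$. It finds a deep fit and does not
compute $T^*_{RD}$. For halfspace depth, Forster's normalization was used to find
deep points by Cherapanamjeri (2024) and in the recent preprint arXiv:2612.19446.
The relation between leverage and the robustness of least absolute deviations
goes back at least to Ellis and Morgenthaler (1992). The additional idea in
Theorem \ref{lp} is the random tilt $\xi$, which prevents the $p$ interpolated
observations from dominating the design in any direction.

\section*{Appendix}

\noindent\textbf{Proof of Theorem \ref{lp}}

\medskip
We use the following theorem on selector processes, conjectured by Talagrand.

\medskip
\noindent\textbf{Theorem} (Park and Pham (2024)). \emph{There is an absolute
constant $L\ge1$ with the following property. Let $0<q<1$ and
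$\Lambda\subseteq[0,\infty)^n$. Let $\eta_1,\dots,\eta_n$ be independent Bernoulli
variables with mean $q$, and suppose that
$B=\E\sup_{\lambda\in\Lambda}\sum_i\eta_i\lambda_i$ is positive and finite. Then
there is a family $\mathcal G$ of subsets of $\{1,\dots,n\}$ with
$\sum_{S\in\mathcal G}q^{|S|}\le1/2$ such that every set $A$ with
$\sup_{\lambda\in\Lambda}\sum_{i\in A}\lambda_i\ge LB$ contains a member of
$\mathcal G$.}

\medskip
After a linear change of parameter, the weighted design is a matrix $U$ with
orthonormal columns and rows $u_i^\top$. Then $P=UU^\top$, $\|u_i\|^2\le h$ and
$|P_{ij}|\le h$. Up to a constant, \eqref{obj} becomes
\[
\Phi(b)=\sum_i|\rho_i(b)|+\ip{g}{b},\qquad
\rho_i(b)=\omega_iy_i-\ip{u_i}{b},\qquad g=U^\top\xi\sim N(0,\gamma^2I_p).
\]
At any minimizer $b$ there are numbers $s_i\in[-1,1]$, equal to the sign of
$\rho_i(b)$ when $\rho_i(b)\ne0$, such that
\begin{equation}\label{kkt}
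g=\sum_is_iu_i .
\end{equation}

We shall use the following fact twice. If a linear function is added to a fixed
convex function on an affine space, then for almost every slope the sum has at
most one minimizer. This holds because the convex conjugate is differentiable
almost everywhere on its domain. Since $\Phi$ is affine on each face, a unique
minimizer of $\Phi$, on $\R^p$ or on an intersection of some of the hyperplanes,
is a vertex.

\medskip
\noindent\textbf{(i) The tilt is small.}
Each $\xi_i$ is centered normal with variance at most
$\gamma^2h=\varepsilon^2/(36\log n)$. Hence
\begin{equation}\label{tilt}
\|\xi\|_\infty\le\varepsilon/2
\end{equation}
except with probability at most $2n^{-7/2}<0.05$. Under \eqref{tilt} the objective
is coercive, so almost surely on this event it has a unique minimizer. This
minimizer is a vertex. Let $A$ be its set of zero residuals; then $|A|=p$.

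\medskip
\noindent\textbf{(ii) No given set is likely to be interpolated.}
For a nonempty set $S$ of indices, let $\mathcal E_S$ be the event that $\Phi$ has
a minimizer with $\rho_i=0$ for all $i\in S$. We claim that
\begin{equation}\label{spread}
\Pr(\mathcal E_S)\le q_0^{|S|},\qquad
q_0=\frac{\sqrt h}\gamma=\frac{6h\sqrt{\log n}}\varepsilon .
\end{equation}
The event is empty if $|S|>p$, so let $j=|S|\le p$. Let $N$ be the $j$-dimensional
span of $\{u_i:i\in S\}$, and condition on the projection $g^\perp$ of $g$ onto
$N^\perp$. On the flat $\{b:\rho_i(b)=0,\ i\in S\}$, the function $\Phi$ is
determined by $g^\perp$ up to an additive constant.

For almost every $g^\perp$, either $\Phi$ has no minimizer on this flat, in which
case $\mathcal E_S$ fails, or it has a unique one. In the second case this
minimizer is a vertex, with a zero set $A'\supseteq S$ of size $p$, and on
$\mathcal E_S$ it satisfies \eqref{kkt}. The numbers $s_i$ with $i\notin A'$ are
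its residual signs, so they are determined by $g^\perp$. The numbers $s_i$ with
$i\in A'\setminus S$ are then determined by projecting \eqref{kkt} onto $N^\perp$,
because the projections of the corresponding $u_i$ form a basis of $N^\perp$.

Thus $\mathcal E_S$ forces the projection of $g$ onto $N$ into a fixed translate
of the parallelepiped $\sum_{i\in S}[-u_i,u_i]$, whose volume is at most
$(2\sqrt h)^j$. This projection is independent of $g^\perp$ and has density at
most $(2\pi\gamma^2)^{-j/2}$. This proves \eqref{spread}.

\medskip
\noindent\textbf{(iii) The interpolated observations carry little weight.}
Let $\mathcal X$ be the set of vectors $z$ in the column space of $U$ with
$\|z\|_1=1$. Put $q=10q_0$ and $\theta=h\log n/\log\log n\le c(\varepsilon)$. Since
$\log\log n\le\sqrt{\log n}$, we have $q\le60\theta/\varepsilon$. We take
\[
c(\varepsilon)=\frac{\varepsilon^2}{1232\,L},
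\]
so in particular $q<1$. We first estimate
$B=\E\sup_{z\in\mathcal X}\sum_i\eta_i|z_i|$ by the method of Talagrand (1990) and
Cohen and Peng (2015). Let $e_1,\dots,e_n$ be independent random signs.
Symmetrization, the contraction principle (Ledoux and Talagrand (1991), Chapter 4)
and the identity $z=Pz$ give
\[
B\le q+2\,\E\sup_{z\in\mathcal X}\sum_ie_i\eta_iz_i
\le q+2\,\E\max_j|Q_j|,\qquad Q_j=\sum_ie_i\eta_iP_{ij}.
\]
The function $(\cosh t-1)/t^2$ increases with $|t|$, and
$\sum_iP_{ij}^2=P_{jj}\le h$. Hence, for $t>0$,
\[
\E\exp(\pm tQ_j/h)\le\exp\Big(q\sum_i\{\cosh(tP_{ij}/h)-1\}\Big)
\le\exp\Big(\frac qh\exp(t)\Big).
\]
Take $t=\frac12\log\log n$. Then $(q/h)\exp(t)=60\log n/\varepsilon$, and Jensen's
inequality yields
\[
\E\max_j|Q_j|\le\frac ht\Big(\log(2n)+\frac{60\log n}\varepsilon\Big)
\le\frac{124\,\theta}\varepsilon .
\]
Therefore $B\le308\,\theta/\varepsilon$, and $LB\le\varepsilon/4$.

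Apply the theorem of Park and Pham to the vectors $(|z_1|,\dots,|z_n|)$ with
$z\in\mathcal X$. The family $\mathcal G$ cannot contain the empty set, so
\eqref{spread} gives
\[
\sum_{S\in\mathcal G}\Pr(\mathcal E_S)\le\frac1{10}\sum_{S\in\mathcal G}q^{|S|}\le0.05 .
\]
With probability at least $0.9$, then, \eqref{tilt} holds, the minimizer is unique,
and
\begin{equation}\label{thin}
\sum_{i\in A}|z_i|\le\varepsilon/4\qquad\text{for all }z\in\mathcal X .
\end{equation}

\medskip
\noindent\textbf{(iv) The depth of the minimizer.}
Let $v$ be generic, scaled so that the vector with entries
$z_i=\omega_i\ip{w_i}{v}$ belongs to $\mathcal X$. From $z=Pz$ we get $|z_i|\le h$
for all $i$. Equation \eqref{kkt} says that $U^\top s=U^\top\xi$, so
$\sum_is_iz_i=\sum_i\xi_iz_i\ge-\varepsilon/2$ by \eqref{tilt}. Using \eqref{thin},
\[
2\sum_{i\notin A}\max(s_iz_i,0)=\sum_{i\notin A}(|z_i|+s_iz_i)
\ge1-\frac\varepsilon2-2\sum_{i\in A}|z_i|\ge1-\varepsilon .
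\]
Each term $\max(s_iz_i,0)$ is at most $h$. So at least $(1-\varepsilon)/(2h)$
indices outside $A$ have $r_i(\hat\beta)\ip{w_i}{v}>0$. The $p$ indices in $A$ are
counted in \eqref{depth} as well, which completes the proof. \hfill$\square$

\medskip
\noindent\textbf{Finite precision.}
By \eqref{kkt}, a given vertex minimizes $\Phi$ exactly when $g$ lies in a certain
parallelepiped. Each facet of such a parallelepiped is described by a vector in
$\{-1,0,1\}^n$, so all the facets lie in at most $3^n$ hyperplanes. The probability
that $g$ is within $\gamma4^{-n}$ of one of them is at most $(3/4)^n$. Outside this
event, an error of norm less than $\gamma4^{-n}$ in $\gamma\zeta$ does not change
the minimizer.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Amenta, N., Bern, M., Eppstein, D. and Teng, S.-H. (2000). Regression depth and
center points. \emph{Discrete Comput. Geom.} 23, 305--323.

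Bj\"orner, A. (1995). Topological methods. In \emph{Handbook of Combinatorics},
1819--1872. Elsevier.

\emph{Centerpoints, Tverberg partitions and colorful choices via Forster
decomposition} (2026). Preprint, arXiv:2612.19446.

Cherapanamjeri, Y. (2024). Computing approximate centerpoints in polynomial time.
\emph{Proc. 65th IEEE FOCS}.

Cohen, M. B. and Peng, R. (2015). $\ell_p$ row sampling by Lewis weights.
\emph{Proc. 47th ACM STOC}.

Diakonikolas, I., Tzamos, C. and Kane, D. M. (2023). A strongly polynomial
algorithm for approximate Forster transforms and its application to halfspace
learning. \emph{Proc. 55th ACM STOC}.

Dobbins, M. G. (2015). A point in a $nd$-polytope is the barycenter of $n$ points
in its $d$-faces. \emph{Invent. Math.} 199, 287--292.

Donoho, D. L. and Huber, P. J. (1983). The notion of breakdown point. In
\emph{A Festschrift for Erich L. Lehmann}, 157--184. Wadsworth.

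Ellis, S. P. and Morgenthaler, S. (1992). Leverage and breakdown in $L_1$
regression. \emph{J. Amer. Statist. Assoc.} 87, 143--148.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic
communication complexity. \emph{J. Comput. System Sci.} 65, 612--625.

Hardt, M. and Moitra, A. (2013). Algorithms and hardness for robust subspace
recovery. \emph{Proc. 26th COLT}.

Jacobi, C. G. J. (1841). De formatione et proprietatibus determinantium.
\emph{J. Reine Angew. Math.} 22, 285--318.

Karasev, R. N. (2008). Dual theorems on central points and their generalizations.
\emph{Sb. Math.} 199, 1459--1479.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Mizera, I. (2002). On depth and deep points: a calculus. \emph{Ann. Statist.} 30,
1681--1736.

Park, J. and Pham, H. T. (2024). On a conjecture of Talagrand on selector processes
and a consequence on positive empirical processes. \emph{Ann. of Math.} 199,
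1293--1321.

Rousseeuw, P. J. and Hubert, M. (1999). Regression depth (with discussion).
\emph{J. Amer. Statist. Assoc.} 94, 388--433.

Schnider, P. and Sober\'on, P. (2023). Combinatorial depth measures for hyperplane
arrangements. arXiv:2302.07768.

Talagrand, M. (1990). Embedding subspaces of $L_1$ into $\ell_1^N$.
\emph{Proc. Amer. Math. Soc.} 108, 363--369.

Van Aelst, S., Rousseeuw, P. J., Hubert, M. and Struyf, A. (2002). The deepest
regression method. \emph{J. Multivariate Anal.} 81, 138--166.

Zuo, Y. (2020). Non-asymptotic robustness analysis of regression depth median.
arXiv:2009.00646.

\endgroup
\end{document}
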